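# THE CRITICAL HÖLDER EXPONENT FOR SUCCESSIVE APPROXIMATIONS TO EIGENVECTORS OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional gradient method on the ball of a Hilbert space, with steps $\gamma_k\to0$, $\sum\gamma_k=\infty$, for a nonvanishing monotone operator that need not be potential. If the operator is Hölder continuous with exponent greater than $(2-\sqrt2)/4$, the iterates converge in norm to an eigenvector. The exponent is exact in infinite dimensions. For every sequence of steps in $(0,1)$ with $\gamma_k\to0$ and $\gamma_{k+1}/\gamma_k\to1$, we construct such an operator on $\ell_2$, with exponent $(2-\sqrt2)/4$, and a starting point from which the method fails.

Consider a bounded convex set $\Omega$ in a real Banach space $X$, on which every nonzero $h\in X^*$ attains its minimum at exactly one point $G_\Omega h$. We let $G_\Omega0$ be any point of $\Omega$. Given $F:\Omega\to X^*$, we study the equation

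$$x=G_\Omega Fx \tag{1}$$

and the successive approximations (the conditional gradient, or Frank–Wolfe, method)

$$x_{k+1}=x_k+\gamma_k(G_\Omega Fx_k-x_k),\qquad x_1\in\Omega,\quad 0<\gamma_k\le1. \tag{2}$$

The defect in (1) is measured by the gap $V(x)=\langle Fx,x-G_\Omega Fx\rangle\ge0$. Three kinds of sets will occur.

1. $\Omega$ is the unit ball of a Hilbert space $H$. Then $G_\Omega h=-h/|h|$, and for nonvanishing $F$ equation (1) asks for a unit vector with $x=\lambda Fx$, $\lambda<0$.

2. $\Omega=\{Bz: |z|\le r\}$, where $B:H\to X$ is bounded and linear with dense range. Then $G_\Omega h=-rBB^*h/|B^*h|$.

3. $\Omega=\{x\in H:|x|\le1+\langle w,x\rangle\}$, where $|w|\le1/2$. This is an ellipsoid, that is, an invertible affine image of the unit ball. For $v\neq0$ and $x\in\Omega$ we have $\langle |v|w-v,x\rangle\ge-|v|$, with equality at the point

$$G_\Omega(|v|w-v)=\frac{v}{|v|-\langle w,v\rangle}. \tag{3}$$

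Rubinov [1] proved that (1) is solvable for potential operators under compactness and continuity assumptions. He obtained uniqueness in case 2 for a convex potential, and proposed the method of [2] for finding the solution. For a convex potential, uniform continuity of $F$ is enough for (2) to be a minimizing process [3].

We drop the potential and keep only monotonicity, $\langle Fx-Fx',x-x'\rangle\ge0$. We call $F$ $\alpha$-Hölder if $\|Fx-Fx'\|\le C\|x-x'\|^\alpha$. Put

$$\alpha_0=\frac{2-\sqrt2}{4}=0.1464\ldots$$

**Theorem 1.** *Let $\Omega$ be the unit ball of a Hilbert space, and let $F$ be monotone and $\alpha$-Hölder on $\Omega$ with $\alpha>\alpha_0$. If $\gamma_k\to0$ and $\sum\gamma_k=\infty$, then $V(x_k)\to0$ for every sequence (2). If, in addition, $F$ does not vanish on $\Omega$, then $x_k$ converges in norm to the unique solution of (1).*

**Theorem 1′.** *Let $\Omega$ be the unit ball of $\ell_2$, and let $0<\gamma_k<1$, $\gamma_k\to0$, $\gamma_{k+1}/\gamma_k\to1$. There exist a monotone $\alpha_0$-Hölder operator $F:\ell_2\to\ell_2$ with $\inf|Fx|>0$ and a sequence (2) with $\inf_{k\ge1}V(x_k)>0$. In particular, the iterates stay at a positive distance from the solution of (1). One can also arrange that $x_1=G_\Omega Fx_0$ for some $x_0\in\Omega$.*

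The last assertion permits an initial step $\gamma_0=1$. Thus the classical rules $\gamma_k=1/(k+1)$ and $\gamma_k=2/(k+2)$, $k\ge0$, are both covered.

For the eigenvalue problem of [1, Theorem 5′] we obtain the following.

**Theorem 2.** *Let $\Omega$ be as in case 2, and let $F:\Omega\to X^*$ be monotone, nonvanishing and $\alpha$-Hölder with $\alpha>\alpha_0$. Then exactly one $x\in\Omega$ satisfies*

$$x=\lambda BB^*Fx,\qquad \lambda=-r/|B^*Fx|,$$

*and every sequence (2) with $\gamma_k\to0$, $\sum\gamma_k=\infty$ converges to it in norm. For $\alpha\le\alpha_0$ the convergence assertion is false in general.*

Solvability for monotone operators is classical [4, 5]; the new assertions concern convergence. The closest earlier results are finite-dimensional and assume $F\in C^1$. Hammond [6] treated nonvanishing monotone operators on strongly convex sets. Hough [7] proved convergence on every compact convex set and gave rates on strongly convex sets, and Harks [8] gave rates on polytopes under a coercivity condition. For an $\alpha$-Hölder operator on the ball, the one-step estimate of [7] leaves an error of order $\gamma_k^{2\alpha}$ against a gain of order $\gamma_k$, so it requires $\alpha>1/2$.

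The use of $V$ as a Lyapunov function is taken from [7, 9]. We also use Marchaud's passage from second to first differences, Young's estimate of a Stieltjes integral [10], and Minty's extension method [11]. The general plan, an averaged balance law above the threshold and a cascade of rapidly growing frequencies at it, was suggested by work on Onsager's conjecture [12, 13].

We begin with the continuous version of Theorem 1. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $F$ be monotone and $\alpha$-Hölder on the unit ball $\Omega$, with $\alpha>\alpha_0$. Let $x(t)$, $t_0\le t\le t_1$, be a $C^1$ curve in $\Omega$ with $V(x(t))>0$ and $\dot x=G_\Omega Fx-x$. Then $e^tV(x(t))$ is nonincreasing.*

**Proof.** We may assume $\alpha\le1/4$. Put $\beta=\alpha/(1-\alpha)$ and $\nu=\alpha/(1+\alpha)$. Then

$$3-2\sqrt2<\beta\le\tfrac13,\qquad \nu<\beta\le2\alpha,\qquad (1+2\beta)\nu=\beta .$$

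Write $y=Fx$ and $s=-y/|y|$. The derivative of $e^t(1-|x|^2)$ is $e^t|s-x|^2>0$. By continuity we may move $t_0$ slightly to the right, and so assume that $|x|\le1-r_0$ with $r_0>0$. Constants in this proof may depend on the curve.

a) *An exact identity.* Introduce a new time $\theta$ by $d\theta=dt/|y|$, and put

$$\tau=e^t,\qquad \ell=\tau|y|,\qquad W=\tau V(x),\qquad D(u,u')=\tfrac12\ell_u\ell_{u'}|s_u-s_{u'}|^2 .$$

Subscripts indicate values of $\theta$. The function $\ell$ is bounded above and away from zero. In the new time, $\tau'=\ell$ and $(\tau x)'=\ell s$. Hence, for $a<b$,

$$\tau_a\tau_b(x_b-x_a)=\tau_a\int_a^b\ell_u(s_u-x_a)\,du=\tau_b\int_a^b\ell_u(s_u-x_b)\,du .$$

Since $\tau_a\langle y_a,s_u-x_a\rangle=\frac12\ell_a|s_a-s_u|^2-W_a$, and similarly at $b$, we obtain

$$0\le\tau_a\tau_b\langle y_b-y_a,x_b-x_a\rangle=(W_a-W_b)\int_a^b\ell_u\,du+\int_a^b[D(u,b)-D(a,u)]\,du. \tag{4}$$

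For an interval $I$, let $\Delta_I$ denote the increment over $I$, and let $Y(I)$ be the diameter of $y(I)$. By (4),

$$\Delta_IW\le CY(I)^2,\qquad \langle\Delta_Iy,\Delta_Ix\rangle\le C|I|\big(\operatorname{osc}_IW+Y(I)^2\big). \tag{5}$$

For $l>0$ let $f(a)$ and $g(a)$ be the means of $\ell$ and $W$ over $[a,a+l]$. Let $R(a)$ be $l^{-2}$ times the integral of $D$ over the triangle $a<u<u'<a+l$. With $b=a+l$, the last integral in (4) equals $l^2R'(a)$. Therefore

$$fg'\le R',\qquad 0\le R(a)\le CY([a,a+l])^2. \tag{6}$$

b) *Regularity along the curve.* Let $I=[a,b]$, $h=|I|$ and $Q=\langle\Delta_Iy,\Delta_Ix\rangle$. For $0\le\kappa\le1$ put $\bar x=(1-\kappa)x_a+\kappa x_b$ and $\bar y=(1-\kappa)y_a+\kappa y_b$. Average the monotonicity inequalities between $\bar x+\xi$ and the two endpoints. This gives

$$\langle F(\bar x+\xi)-\bar y,\xi\rangle+\kappa(1-\kappa)Q\ge0\qquad(|\xi|\le r_0).$$

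Thus $|F\bar x-\bar y|\le Cr^\alpha+Q/r$ for $0<r\le r_0$, and so $|F\bar x-\bar y|\le CQ^\nu$. Also $x'=-y-|y|x$, whence $|x_{a+\kappa h}-\bar x|\le Ch(Y(I)+h)$. By (5), $y$ differs on $I$ from its affine interpolant by at most

$$C\big[(hY(I))^\alpha+h^{2\alpha}+(hY(I)^2)^\nu+(h\operatorname{osc}_IW)^\nu\big].$$

The first and third terms in the bracket are at most an arbitrarily small multiple of $Y(I)$ plus $Ch^\beta$. Consequently, if $J\subset I$ and $|J|\le|I|/2$, then

$$Y(J)\le\tfrac35Y(I)+C|I|^\beta+C(|I|\operatorname{osc}_IW)^\nu. \tag{7}$$

c) *Any increase of $W$ forces a steeper one.* For $p\ge0$ let $\mathcal P(p)$ be the following statement: for some constants $c,C$ there are arbitrarily short intervals $I$ with

$$Y(I)\le C|I|^\beta,\qquad \Delta_IW\ge c|I|^{1-p}.$$

By (5), $\mathcal P(p)$ implies $p\le1-2\beta$. Let $\Psi(I)$ be the largest increment of $W$ over a subinterval of $I$. If $\Delta_IW\ge0$, then

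$$\operatorname{osc}_IW\le2\Psi(I)\le CY(I)^2 .$$

Suppose that the lemma fails. Repeated bisection gives nested intervals $I_n$ with $\Delta_{I_n}W\ge c|I_n|$. Absorbing the last term of (7) as before, we get $Y(I_{n+1})\le\frac23Y(I_n)+C|I_n|^\beta$. Since $\frac23 2^\beta<1$, this proves $\mathcal P(0)$.

Now assume $\mathcal P(p)$. Take one of its intervals $I$, of small length $h$, and put $\Psi=\Psi(I)$. Iteration of (7) gives

$$Y(J)\le C\big(|J|^\beta+(|J|\Psi)^\nu\big)\qquad(J\subset I). \tag{8}$$

Let $l=(\eta\Psi)^{1/(2\beta)}$, where $\eta>0$ is a small constant. For $|J|\le l$, (8) gives $Y(J)^2\le C(\eta+\eta^{\nu/\beta})\Psi$. Let $[u_0,u_1]\subset I$ be an interval on which the increment $\Psi$ is attained. If $\eta$ is small enough, independently of $I$, then (5) shows that $u_1-u_0>l$, and that $\Delta_{I'}g\ge\Psi/2$ on $I'=[u_0,u_1-l]$. By (6), again for small $\eta$,

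$$\int_{I'}(f(u_0)-f)\,g'\ge f(u_0)\Psi/2-\Delta_{I'}R\ge c\Psi. \tag{9}$$

Fix such an $\eta$. By (8), $Y(J)\le C|J|^\beta$ whenever $J\subset I$ and $|J|\ge l/2$.

Let $\Pi(r)$ be the maximum of $(\Delta_JW)_+/r$ over intervals $J\subset I$ of length $r$. Bisect $I'$ repeatedly, stopping at the first generation $n\ge0$ whose intervals have length at most $l$. Let $r_j=2^{-j}|I'|$. Let $f_j$ be the step function that equals, on each interval of generation $j$, the value of $f$ at its left endpoint. Then $|f_j-f_{j-1}|\le Cr_j^\beta$ and $|f-f_n|\le Cl^\beta$. Since $\Delta_{I'}g\ge0$, the negative increments of $g$ are dominated in total by the positive ones:

$$\sum_{J\text{ of generation }j}|\Delta_Jg|\le2h\Pi(r_j),\qquad \int_{I'}|g'|\le2h\Pi(l).$$

Thus (9) yields

$$\Psi\le Ch\Big(l^\beta\Pi(l)+\sum_{j=1}^nr_j^\beta\Pi(r_j)\Big).$$

Here $\Psi\ge ch^{1-p}$ and $l\ge ch^{(1-p)/(2\beta)}$, so $n\le C\log(1/h)$. For some $r\in[l/2,h]$ we therefore have

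$$\Pi(r)\ge\frac{c\,r^{-\beta}h^{-p}}{\log(1/h)}\ge\frac{c\,r^{-\beta-2\beta p/(1-p)}}{\log(1/r)} .$$

This proves $\mathcal P(p')$ for all $0\le p'<\beta(1+p)/(1-p)$. But

$$\beta\frac{1+p}{1-p}-p=\frac{p^2-(1-\beta)p+\beta}{1-p},$$

and the discriminant $1-6\beta+\beta^2$ is negative. So $p$ can be increased by a fixed amount indefinitely, contradicting $p\le1-2\beta$. ∎

**Proof of Theorem 1.** The function $V(x)=|Fx|+\langle Fx,x\rangle$ is bounded and uniformly continuous. Suppose that $m=\limsup V(x_k)>0$, and let $V(x_{k_n})\to m$. Put $t_k=\sum_{j<k}\gamma_j$, interpolate linearly so that $x(t_k)=x_k$, and set $x^n(t)=x(t_{k_n}+t)$.

For some $T>0$ and all large $n$, we have $V(x^n(t))\ge m/2$ on $[-2T,T]$. Hence $|Fx^n(t)|\ge m/4$ there. For $t,t'\in[-T,0]$ it follows from (2) that

$$|x^n(t')-x^n(t)-(t'-t)(G_\Omega Fx^n(t)-x^n(t))|\le C|t'-t|^{1+\alpha}+o(1).$$

Pass to the ultrapower of $H$ along a free ultrafilter on $\mathbb N$, which is again a Hilbert space. On its unit ball $F$ induces a monotone $\alpha$-Hölder operator. The curves $x^n$ define a curve $\tilde x$ satisfying the equation of Lemma 1, with

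$$m/2\le V(\tilde x(t))\le m=V(\tilde x(0)).$$

The lemma gives $m\le e^{-T}m$, which is impossible. Thus $V(x_k)\to0$.

A continuous monotone operator on a closed ball of a Hilbert space has a point $x^*$ with $V(x^*)=0$ [4, 5]. If $F$ does not vanish, then $|x^*|=1$ and $Fx^*=-|Fx^*|x^*$. For every $x\in\Omega$,

$$V(x)\ge\langle Fx,x-x^*\rangle\ge\langle Fx^*,x-x^*\rangle\ge\tfrac12|Fx^*|\,|x-x^*|^2 .$$

This gives uniqueness and norm convergence. ∎

For Theorem 1′ we first prescribe the iterates and the values of the operator at them, and then extend. The next lemma combines the method of [11] with an inequality found in [14]; we include the proof.

**Lemma 2.** *Let $q\ge2$, and let a nonempty family of pairs $(x_i,y_i)\in H\times H$, with $y_i$ bounded, satisfy*

$$\langle y_i-y_j,x_i-x_j\rangle\ge c|y_i-y_j|^q. \tag{10}$$

*Then there is a monotone $1/(q-1)$-Hölder map $\Phi$ from $H$ into the closed convex hull $K$ of the $y_i$ such that $\Phi x_i=y_i$.*

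**Proof.** Let $(p_i)$ be a finitely supported probability distribution, and put $\bar y=\sum p_iy_i$. Consider the map taking a vector function $g(i,j)$ to $\frac12\sum_jp_j(g(i,j)-g(j,i))$. Its norm is at most $2^{-1/2}$ between the spaces $L^2$, as one sees from its adjoint, and at most $1$ between the spaces $L^\infty$. Riesz–Thorin interpolation, applied to $g(i,j)=y_i-y_j$, and (10) give

$$c\sum_ip_i|y_i-\bar y|^q\le\frac c2\sum_{i,j}p_ip_j|y_i-y_j|^q\le\sum_ip_i\langle\bar y-y_i,x-x_i\rangle$$

for every $x\in H$. By the minimax theorem, any finitely many of the weakly compact sets

$$\{y\in K: c|y-y_i|^q\le\langle y-y_i,x-x_i\rangle\}$$

have a common point. Hence all of them do. By Zorn's lemma the family extends to all $x\in H$, with values in $K$ and with (10) preserved. Inequality (10) implies single-valuedness, monotonicity and the Hölder bound. ∎

From now on $\beta=3-2\sqrt2$, so that $\alpha_0=\beta/(1+\beta)$. Complex Hilbert spaces are regarded as real ones. For a $2\pi$-periodic function we write $\Delta f=f(\theta')-f(\theta)$, and $\rho$ is the distance from $\theta'-\theta$ to $2\pi\mathbb Z$. We shall often use the elementary bound

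$$\sum_{l\ge0}2^{-l\xi}\min(1,2^l\rho)\le C_\xi\,\rho^\xi\qquad(0<\xi<1). \tag{11}$$

**Lemma 3.** *For every sufficiently small $\sigma>0$ there exist a space*

$$H^0=\mathbb R\oplus\bigoplus_{l\ge0}(\mathbb C\oplus H_l),\qquad \dim_{\mathbb C}H_l\le2,$$

*a vector $w\in H^0$ with $|w|\le1/2$, and a $2\pi$-periodic $C^1$ curve $Z$ in $H^0$, such that $v=Z'$, $N=|v|$ and $y=Nw-v$ have the following properties. The constants $c,C$ are absolute.*

*a) The first coordinates of $Z$ and $w$ are $0$ and $1/4$. Also $|N-1|+|\langle w,v\rangle|\le C\sigma$ and $|\Delta N|\le C\sigma\rho^{2\beta}$.*

*b) In the $l$-th copy of $\mathbb C$, the component of $w$ is zero and that of $Z$ is $-i\kappa2^{-l(1+\beta)}e^{i2^l\theta}$, where $c\le\kappa\le1$.*

*c) The components in $H_l$ satisfy $|Z^{(l)}|\le C\sigma2^{-l(1+\beta)}$, $|v^{(l)}|\le C\sigma2^{-l\beta}$ and $\operatorname{Lip}y^{(l)}\le C\sigma2^{l(1-\beta)}$.*

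*d) If $A$ multiplies $\mathbb C\oplus H_l$ by $i2^l$ and annihilates the first coordinate, then $|\Delta(y+AZ)|\le C\rho^{2\beta}$.*

*e) $\langle\Delta y,\Delta Z\rangle\ge\mu\rho^2$ for some $\mu=\mu(\sigma)>0$.*

The curve is built from rotations. An oscillation of $N$ in resonance with one rotation contributes a positive term to e). This oscillation is produced by modulating the amplitude of a much faster rotation. The negative term caused by the modulation is then covered by the next resonance.

**Proof.** Put $b=1+1/\sqrt2$. Then

$$1-(1+\beta)t+2\beta t^2=(1-t/b)^2 .$$

For a large $\Lambda$ and $n\ge0$ define

$$L_n=\lfloor\Lambda(b^n-(3/2)^n)\rfloor,\qquad \omega_n=2^{L_n},\qquad a_n=\sigma\omega_n^{-\beta},\qquad r_n=a_n/\omega_n,$$

$$c_n=a_{n+1}^2,\qquad w_n=2^{-n-2},\qquad \mu_n=w_nc_nr_n,\qquad \phi_n=|\Delta e^{i\omega_n\theta}|.$$

We have $\omega_0=1$ and $\omega_{n+1}\ge\omega_n^b$. Both $a_{n+1}$ and $\omega_n/\omega_{n+1}$ are at most $2^{-c\Lambda b^n}$. The polynomial identity shows that $L_{n-1}-(1+\beta)L_n+2\beta L_{n+1}\le-c\Lambda(3/2)^n$. Hence, for fixed $\sigma$ and $\Lambda\to\infty$,

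$$\sup_{n\ge1}\frac{\omega_{n-1}r_n}{w_nc_n}\to0,\qquad \sum_{n\ge1}\omega_{n-1}^3r_n^2\le\sum_{n\ge1}\omega_n^{-1/b}=o(\mu_0). \tag{12}$$

The second relation uses $1+\beta=2/b$ and $1/b>2\beta$.

We prescribe $N$ first and verify $|v|=N$ afterwards. Put

$$N_n=c_n\sin\omega_n\theta,\qquad N=1+\sum_{n\ge0}N_n,\qquad M_n=\tfrac12N_n+\sum_{m>n}N_m,$$

and let $I_n$ be the primitive of $M_n$ with mean zero. For every $n\ge0$ place in $H_{L_n}$ a copy of $\mathbb C$, called a *driven plane*. In it let $w$ have the component $w_n$, and let

$$Z_n=-ir_ne^{i\omega_n\theta}+w_nI_n,\qquad v_n=a_ne^{i\omega_n\theta}+w_nM_n,\qquad y_n=w_n(N-M_n)-a_ne^{i\omega_n\theta}.$$

Expand the squares and collect the terms according to the highest index $n$ for which they contain $N_n$. We obtain

$$N^2-\sum_n|v_n|^2=1-\sum_na_n^2+\sum_nE_n .$$

Here $E_n$ is a real trigonometric polynomial of degree at most $2\omega_n$, and $|E_n|\le C_0c_n$ with an absolute $C_0$. By the Fejér–Riesz theorem, $C_0c_n+E_n=|P_{n+1}|^2$ for a trigonometric polynomial $P_{n+1}$ of degree at most $2\omega_n$. In particular $|P_n|\le Ca_n$.

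For $n\ge1$ place in $H_{L_n}$ a second copy of $\mathbb C$, called a *modulated plane*. In it let $w$ have the component $0$ and $v$ the component $e^{i\omega_n\theta}P_n$. The component of $Z$ is $e^{i\omega_n\theta}\tilde P_n$, where $\tilde P_n'+i\omega_n\tilde P_n=P_n$ and $\tilde P_n$ has the same frequencies as $P_n$. Bernstein's inequality gives

$$|\tilde P_n^{(j)}|\le C\omega_{n-1}^jr_n\qquad(j=0,1,2). \tag{13}$$

All remaining $H_l$ are zero. Finally, define the components in a) and b), choosing $\kappa$ from

$$\kappa^2\sum_l2^{-2l\beta}=1-\sum_na_n^2-C_0\sum_nc_n .$$

Then $|v|=N$. Properties a), b) and c) follow from the formulas, from (11), and from $c_n\le\sigma^2\omega_n^{-2\beta}$.

To prove d), note that $y+AZ$ vanishes in the planes of b) and has first coordinate $N/4$. In the $n$-th driven plane it equals $w_n(N-M_n+i\omega_nI_n)$, whose increment is at most $Cw_n\sum_mc_m\phi_m$. In the $n$-th modulated plane it equals $-e^{i\omega_n\theta}\tilde P_n'$, whose increment is at most $Cc_n\min(1,\omega_n\rho)$ by (12) and (13). Now apply (11).

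It remains to prove e). The first coordinate and the planes of b) contribute nothing. Since $A$ is skew-symmetric, we may replace $y$ by $y+AZ$ in each modulated plane. By (13), the contribution of the $n$-th such plane is then at least

$$-C\omega_{n-1}r_n^2(\phi_n^2+\omega_{n-1}^2\rho^2).$$

By (12) and $\phi_0\ge2\rho/\pi$, the sum of these losses is $o(1)\sum\mu_n\phi_n^2$.

The contribution of the $n$-th driven plane is

$$w_nr_n\,\Delta(N-M_n)\,\Delta\sin\omega_n\theta-w_na_n\,\Delta\cos\omega_n\theta\,\Delta I_n+w_n^2\,\Delta(N-M_n)\,\Delta I_n .$$

The parts of frequency $\omega_n$ in the first two products give

$$\tfrac12\mu_n\big[(\Delta\sin\omega_n\theta)^2+(\Delta\cos\omega_n\theta)^2\big]=\tfrac12\mu_n\phi_n^2 .$$

The other terms, summed over all driven planes, have absolute value at most

$$\sum_{m<n}\Big(c_mr_n+\frac{a_mc_n}{\omega_n}\Big)\phi_m\phi_n+\sum_{m\le n}\frac{c_mc_n}{\omega_n}\phi_m\phi_n. \tag{14}$$

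Divide the squares of the three coefficients by $c_mr_mc_nr_n$. The quotients are bounded, respectively, by

$$a_{m+1}\frac{\omega_m}{\omega_{n-1}},\qquad \Big(\frac{\omega_m}{\omega_n}\Big)^{1-\beta},\qquad a_{n+1},$$

where the first bound uses (12). Each of these is at most $2^{-c\Lambda b^n}$, while $w_mw_n\ge4^{-n-2}$. So (14) is also $o(1)\sum\mu_n\phi_n^2$. For large $\Lambda$ we conclude that $\langle\Delta y,\Delta Z\rangle\ge\frac14\mu_0\phi_0^2$, which gives e). ∎

**Proof of Theorem 1′.** An invertible affine substitution $x=x^0+Lz$, with $F$ replaced by $L^*F(x^0+Lz)$, preserves the iteration, the gap and all the required properties of the operator. We may therefore work with the ellipsoid of case 3.

Take $w$ from Lemma 3, with $\sigma$ a small absolute constant. Let $H$ be the orthogonal sum of $H^0$ and a space with orthonormal basis $f_k$ $(k\ge1)$, $f_k'$ $(k\ge0)$. Below, $c,C$ are absolute constants. The constants $c',C'$ may depend on $\sigma$ and on the sequence of steps, but not on the indices or on the small parameter $\varepsilon$, which is chosen last. By Lemma 3 and (11),

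$$|\Delta y|+|\Delta v|\le C\rho^\beta .$$

a) *The iterates.* Put $\lambda=N-\langle w,v\rangle$ and

$$U(\theta)=\int_0^\infty e^{-\varepsilon u}v(\theta-u)\,du,\qquad T(\theta)=\varepsilon\int_0^\infty e^{-\varepsilon u}\lambda(\theta-u)\,du .$$

These functions are periodic, and $U'=v-\varepsilon U$, $T'=\varepsilon(\lambda-T)$, $|T-1|\le C\sigma$. Integration by parts shows that each component of $U$ is bounded by twice the supremum of the same component of $Z$. In $\mathbb C\oplus H_l$ we thus have

$$|U|\le C2^{-l(1+\beta)},\qquad |\Delta U|\le C2^{-l\beta}\min(2^{-l},\rho),\qquad |\Delta(U-Z)|\le C\varepsilon2^{-l(1+\beta)}\rho, \tag{15}$$

and in $H_l$ these bounds hold with an extra factor $\sigma$. It follows that, for small $\varepsilon$,

$$\langle\Delta y,\Delta U\rangle\ge\tfrac12\mu\rho^2,\qquad |\Delta(y+AU)|\le C\rho^{2\beta}. \tag{16}$$

The function $\tau(\theta)=e^{\varepsilon\theta}T(\theta)$ has logarithmic derivative $\varepsilon\lambda/T$. Define $\theta_1=0$ and $\theta_{k+1}$ by $\tau(\theta_k)=(1-\gamma_k)\tau(\theta_{k+1})$. Put $T_k=T(\theta_k)$, $\delta_k=\theta_{k+1}-\theta_k$ and $\hat\delta_k=\min(1,\delta_k)$. Then

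$$\varepsilon\delta_k=(1+O(\sigma))\,|\log(1-\gamma_k)|. \tag{17}$$

Let $m_k$ be the integral of $e^{\varepsilon\theta}$ over $[\theta_k,\theta_{k+1}]$, and put $\delta_k^-=m_ke^{-\varepsilon\theta_k}$, $\delta_k^+=m_ke^{-\varepsilon\theta_{k+1}}$. Means and variances on this interval, with density $e^{\varepsilon\theta}/m_k$, are denoted by a bar and by $\operatorname{Var}_k$.

Let $v^\circ$ be the part of $v$ in the planes of Lemma 3 b). Its squared increment depends only on $h=\theta'-\theta$:

$$d(h)=|\Delta v^\circ|^2=2\kappa^2\sum_l2^{-2l\beta}(1-\cos2^lh),\qquad c\rho^{2\beta}\le d(h)\le C\rho^{2\beta}.$$

For the lower bound, take $l$ with $\pi/2\le2^l\rho\le\pi$. In particular $|\Delta N|^2\le C\sigma^2d(h)$. The quantity $g_k^2=\bar N_k^2-|\bar v_k|^2=\operatorname{Var}_kv-\operatorname{Var}_kN$ therefore satisfies

$$(1-C\sigma)\operatorname{Var}_kv^\circ\le g_k^2\le C\hat\delta_k^{2\beta}. \tag{18}$$

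We restore the length lost in averaging by means of the additional coordinates. Set

$$\zeta_1=\min\Big(\frac{\delta_1^-g_1}{\sqrt2},\frac1{4\varepsilon}\Big),\qquad \zeta_k=\frac{\min(\delta_k^-g_k,\ \delta_{k-1}^+g_{k-1})}{\sqrt2}\quad(k\ge2),$$

$$\hat v_k=\bar v_k+\frac{\zeta_{k+1}}{\delta_k^+}f_{k+1}-\frac{\zeta_k}{\delta_k^-}f_k+g_k'f_k' .$$

The two middle terms have total squared length at most $g_k^2$, so we can choose $g_k'\ge0$ with $|\hat v_k|=\bar N_k$. Finally put

$$\hat y_k=\bar N_kw-\hat v_k,\qquad \hat U_k=U(\theta_k)+\zeta_kf_k+e^{-\varepsilon\theta_k}\Big(\zeta_0f_0'+\sum_{1\le j<k}m_jg_j'f_j'\Big),\qquad x_k=\frac{\varepsilon\hat U_k}{T_k}.$$

For $\zeta_0=0$ we would have $|x_1|\le1/3$, whereas boundary points of $\Omega$ have norm at least $2/3$. Choose $\zeta_0>0$ so that $x_1$ lies on the boundary. Then $\langle x_1,f_0'\rangle\ge1/2$.

By construction,

$$\tau(\theta_{k+1})x_{k+1}-\tau(\theta_k)x_k=\varepsilon m_k\hat v_k,\qquad \gamma_k\tau(\theta_{k+1})=\varepsilon m_k\bar\lambda_k,\qquad \bar\lambda_k=|\hat v_k|-\langle w,\hat v_k\rangle .$$

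In view of (3), this means that

$$x_{k+1}=(1-\gamma_k)x_k+\gamma_kG_\Omega\hat y_k. \tag{19}$$

We shall find an operator with $Fx_k=\hat y_k/T_k$.

b) *Monotonicity of the prescribed values.* Fix $j\ne k$. Let $h=\theta_j-\theta_k$, and let $\rho$ be its distance to $2\pi\mathbb Z$. Comparison of coordinates shows that $\langle\hat v_k-\bar v_k,\hat U_j-\hat U_k\rangle\ge\zeta_k^2/\delta_k^-$. Hence, by (16),

$$\langle\hat y_j-\hat y_k,\hat U_j-\hat U_k\rangle\ge\tfrac12\mu\rho^2+\Gamma_{kj}+\Gamma_{jk},$$

where

$$\Gamma_{kj}=\langle\bar y_k-y(\theta_k),U(\theta_k)-U(\theta_j)\rangle+\zeta_k^2/\delta_k^- .$$

We claim that, for small $\varepsilon$,

$$\Gamma_{kj}\ge c'\delta_k(\rho+\hat\delta_k)^{2\beta}. \tag{20}$$

Introduce

$$J(\delta,h)=\int_0^\delta(1-u/\delta)\,d(h-u)\,du .$$

The bounds on $d$ show that $J(\delta,h)$ lies between two absolute multiples of $\delta(\rho+\min(1,\delta))^{2\beta}$. The variance of $v^\circ$ for the uniform distribution on an interval of length $\delta$ equals $J(\delta,0)/\delta$.

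By (17) and the assumptions on the steps, $\varepsilon\delta_k\le C'$, and $\delta_k^\pm$ and $\delta_{k-1}$ are comparable with $\delta_k$. The weighted distributions are also comparable with the uniform ones. So (18) gives

$$c'\delta_k\hat\delta_k^{2\beta}\le\zeta_k^2/\delta_k^-\le C'\delta_k .$$

This holds for $k=1$ as well, since $\delta_1$ is comparable with $1/\varepsilon$. The first term of $\Gamma_{kj}$ is bounded by an absolute constant. Thus (20) holds when $\delta_k>\delta_*$, for some $\delta_*$ independent of $\varepsilon$.

Suppose that $\delta_k\le\delta_*$. In what follows $o(1)$ refers to $\varepsilon\to0$ and is uniform in such $k$ and in $j$. By (17), the least such $k$ tends to infinity, so $\delta_{k-1}/\delta_k=1+O(\sigma)+o(1)$. On the steps $k-1$ and $k$ the densities are uniform up to a factor $1+o(1)$, and $\delta^\pm/\delta=1+o(1)$. The logarithmic derivative of $\delta J(\delta,0)$ lies between $0$ and $C/\delta$. Therefore (18) yields

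$$\zeta_k^2/\delta_k^-\ge\tfrac12(1-C\sigma-o(1))\,J(\delta_k,0). \tag{21}$$

By Lemma 3 c), (15) and (11), the spaces $H_l$ contribute at most $C\sigma^2\delta_k\rho^{2\beta}$ in absolute value to the first term of $\Gamma_{kj}$. The first coordinate contributes nothing. In the planes of $v^\circ$, replace $U$ by $Z$ and the weighted mean by the uniform one. By (15) and (11), the error is $o(1)\delta_k\rho^{2\beta}$. Since $|v^\circ|$ is constant, the resulting expression is exactly

$$\frac1{2\delta_k}\int_0^{\delta_k}\!\int_0^h[d(u')-d(u'-u)]\,du'\,du=\tfrac12\big[J(\delta_k,h)-J(\delta_k,0)\big].$$

Adding (21), we find

$$\Gamma_{kj}\ge\tfrac12J(\delta_k,h)-(C\sigma+o(1))\,\delta_k(\rho+\hat\delta_k)^{2\beta}.$$

This proves (20), provided the absolute constant $\sigma$ was chosen small enough.

Next we divide by $T_k$. Put $\pi_k=\langle\hat y_k,\hat U_k\rangle$, and let $\Delta$ now denote the difference between the indices $j$ and $k$. Expansion gives

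$$\langle\Delta(\hat y/T),\Delta(\hat U/T)\rangle=\frac{\langle\Delta\hat y,\Delta\hat U\rangle}{T_jT_k}+\Delta(1/T)\,\Delta(\pi/T).$$

Here $\pi_k=\langle\bar y_k,U(\theta_k)\rangle+\zeta_k^2/\delta_k^-\ge-C$. Summing over components with the help of (15), we see that $\langle y,U\rangle$ is Lipschitz with an absolute constant, and that $\pi_k$ differs from its value at $\theta_k$ by at most $C'\delta_k$. Since $|\Delta(1/T)|\le C\varepsilon\rho$, the last product is at most $C'\varepsilon\rho(\rho+\delta_j+\delta_k)$ in absolute value. For small $\varepsilon$ it is absorbed by (16) and (20). We obtain

$$\langle\Delta(\hat y/T),\Delta x\rangle\ge c'\varepsilon\big(\rho^2+\hat\delta_j^{1+2\beta}+\hat\delta_k^{1+2\beta}\big). \tag{22}$$

For the initial step put $x_0=-f_0'/2\in\Omega$, $T_0=1$ and $\hat y_0=|x_1|w-x_1$. By (3), $G_\Omega\hat y_0=x_1$. For $k\ge1$ the component of $x_k$ in $H^0$ is $O(\varepsilon)$, its other coordinates are nonnegative, and $\hat y_k\perp x_0$. Hence

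$$\langle\hat y_0-\hat y_k/T_k,\ x_0-x_k\rangle\ge\tfrac14-C\varepsilon\ge\tfrac18. \tag{23}$$

We now fix a sufficiently small $\varepsilon$. From here on all constants may depend on it.

c) *The operator.* On a complex Hilbert space of finite dimension define

$$\chi(z)=-i\psi(|z|)z+4\min\{(|z|-1)_+,1\}\,z/|z|,$$

where $\psi(t)$ equals $1$ for $t\le1$, $1-(t-1)^2$ for $1\le t\le2$, and $0$ for $t\ge2$. This map is bounded and Lipschitz, and equals $-iz$ on the unit ball. It is also monotone. Indeed, let $1<t=|z|<2$, and let $u_1,u_2$ be the lengths of the radial and tangential parts of a vector $u$. Then

$$\langle\chi'(z)u,u\rangle\ge4u_1^2+2(t-1)u_2^2-4(t-1)u_1u_2\ge0,$$

and for $t<1$ or $t>2$ the form is evidently nonnegative.

Define $S:H\to H$ by letting it act on $\mathbb C\oplus H_l$ as

$$z\mapsto K2^{-l\beta}\chi\big(2^{l(1+\beta)}z/(K\varepsilon)\big),$$

and as zero on the other coordinates. It is monotone, and

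$$|Sx-Sx'|\le C\sum_l2^{-l\beta}\min(1,2^{l(1+\beta)}|x-x'|)\le C|x-x'|^{\alpha_0}.$$

By (15), for large $K$ all the $x_k$ lie in the region where $S$ coincides with $-A/\varepsilon$. Thus $Sx_0=0$ and $Sx_k=-AU(\theta_k)/T_k$ for $k\ge1$. Moreover $\langle Sx_j-Sx_k,x_j-x_k\rangle=0$ for all $j,k\ge0$.

Put $R_k=\hat y_k/T_k-Sx_k$ for $k\ge0$. These vectors are bounded, and their first coordinates are at least $1/8$. For $k\ge1$ we have $|\hat y_k-y(\theta_k)|\le C\hat\delta_k^\beta$ by (18). So (16) gives

$$|R_j-R_k|\le C(\rho^{2\beta}+\hat\delta_j^\beta+\hat\delta_k^\beta)\qquad(j,k\ge1).$$

Take $q=2+1/\beta$, so that $\beta q=1+2\beta$ and $1/(q-1)=\alpha_0$. By (22) and (23), the pairs $(x_k,R_k)$, $k\ge0$, satisfy (10). Let $\Phi$ be the extension given by Lemma 2, and set $F=S+\Phi$.

The operator $F$ is monotone and $\alpha_0$-Hölder on $H$. Its first coordinate is everywhere at least $1/8$, and $Fx_k=\hat y_k/T_k$. By (19), the points $x_k$ are the iterates (2), and $x_1=G_\Omega Fx_0$. Finally, the minimum of $\langle\hat y_k,\cdot\rangle$ on $\Omega$ is $-\bar N_k$, so

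$$V(x_k)=\frac{\bar N_k}{T_k}+\frac{\varepsilon\pi_k}{T_k^2}\ge\frac12\qquad(k\ge1).$$

Since $V$ is continuous and vanishes at the solution of (1), the iterates stay away from that solution. ∎

**Proof of Theorem 2.** The operator $z\mapsto B^*F(rBz)$ is monotone and $\alpha$-Hölder on the unit ball of $H$. It does not vanish, because $B^*$ is injective. The map $z\mapsto rBz$ carries its iterates and its solution to iterates and a solution for $F$. Conversely, a solution $x$ for $F$ is the image of the solution $z=-B^*Fx/|B^*Fx|$. Theorem 1 therefore gives existence, uniqueness and convergence. The last assertion is Theorem 1′ with $X=H=\ell_2$, $B$ the identity and $r=1$. ∎

The example of Theorem 1′ is infinite-dimensional, and its operator depends on the prescribed steps. Theorem 1 applies in every dimension, but we do not claim that $\alpha_0$ is the best exponent for the ball of a fixed finite-dimensional space.
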